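# Sharp convergence rates for k-means clustering-based coordinate descent on the matrix equation AX = B

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MCCD(k) method of Dai et al. solves the least-squares problem for $AX=B$ by dividing the columns of $A$ into $k$ clusters and updating the coordinate with the largest gradient in each. We show that its published convergence factor is incorrect, determine its worst-case rate up to a constant, and improve that rate by changing the selection rule. Let $A$ have full column rank, smallest singular value $\sigma$, squared column norms at most $\delta$, and clusters of at most $m$ columns. A deterministic rule with one column per cluster contracts the squared error by $1-\sigma^2/(10\delta m)$ in every step. On suitable examples MCCD(k) needs order $k$ times as many steps. Independent sampling inside the clusters gives an expected factor that is exactly the best possible one-step guarantee in terms of its parameter. With two columns per cluster, the column norms are replaced by the within-cluster scatter, which the k-means objective controls. Both rules have versions of these bounds for arbitrary rank. For full column rank, momentum gives a square-root dependence on the scatter with at most $4k$ columns per step.

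**Keywords:** matrix equation; least-squares; k-means clustering; coordinate descent method; volume sampling

**Mathematics Subject Classification:** 15A24, 65F10, 65F20

## 1. Introduction

Let $A\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{n\times q}$. We study the matrix equation
$$AX=B \tag{1.1}$$
through the least-squares problem
$$\min_{X\in\mathbb R^{p\times q}}\|AX-B\|_F. \tag{1.2}$$
For a solution $X^*$ of (1.2), the error of an iterate is $\mathcal E_t=\|A(X^{(t)}-X^*)\|_F^2$.

Following work on clustered Kaczmarz methods [2], Dai, Liang, Li, Zhao and Shen [1] proposed the MCCD(k) method. It partitions the columns of $A$ into clusters $S_1,\dots,S_k$ and projects the residual onto one greedily chosen column from each. For full column rank, their Theorem 4.1 asserts that
$$\mathcal E_{t+1}\le\Big(1-\frac{\gamma k}{\delta p}\Big)\mathcal E_t,\qquad \gamma=\min_i\sigma_{\min}^2(A_{S_i}),\quad \delta=\max_j\|A_{(j)}\|_2^2. \tag{1.3}$$
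The last inequality in their display (4.5) uses $\|A_{S_i}^TR\|_F\ge\sigma_{\min}(A_{S_i})\|R\|_F$ for $R=A(X^{(t)}-X^*)$. This needs the columns of $R$ to lie in the range of $A_{S_i}$, which they generally do not. The standard argument gives only
$$\mathcal E_{t+1}\le\Big(1-\frac{\sigma^2}{m\beta}\Big)\mathcal E_t. \tag{1.4}$$
Here $\sigma$ is the smallest positive singular value of $A$, $m=\max_i|S_i|$, and $\beta\le k\delta$ is the largest value of $\|A_T\|_2^2$ over sets $T$ with one index in each cluster.

The quantity $\beta$ already appears in the analysis of the same selection rule by Scherrer et al. [3]. Block spectral norms also govern the clustered Kaczmarz bounds of [4] and the recent bounds of Xie and Yang [5] for arbitrary fixed sampling rules. A related maximal residual method is [6]; its text was not available to us. When $\beta$ has order $k\delta$, the bound (1.4) promises no gain from using $k$ columns.

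More is known when the block need not respect the clusters. Lok and Rebrova [7] proved the expected factor $(1-\sigma^2/\|A\|_F^2)^k$ for $k$ independent norm-weighted samples, and improved it by eliminating a set of pivots. Volume sampling [8, 9] replaces $\|A\|_F^2$ by a tail sum of the spectrum. The method CD++ [10] accelerates that rate, up to logarithmic factors, after a randomized Hadamard transform.

Our results are as follows, stated here for full column rank.

1. The estimate (1.3) is false, and no rule for choosing one column per cluster satisfies it. For MCCD(k) itself, (1.4) is sharp up to an absolute constant, even when $\beta$ has order $k\delta$ (Examples 1 and 2).
2. A deterministic exchange rule has factor $1-\sigma^2/(10\delta m)$ for every partition. This removes $\beta$ from (1.4). For equal cluster sizes it is (1.3) with $\gamma$ replaced by $\sigma^2/10$.
3. Sampling one column per cluster has expected factor $\tau/(\tau+\sigma^2)$, where $\tau=\max_i(\|A_{S_i}\|_F^2-\sigma_{\min}^2(A_{S_i}))$. No rule has a better one-step guarantee in these terms. For clusters of equal Frobenius norm, the factor is at most that of [7] for independent samples.
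4. With two columns per cluster, both rules converge at a rate in which each cluster is measured relative to its own scatter. This rate can exceed the one claimed in (1.3), and the exact one-step rate of volume sampling, by an arbitrarily large factor (Example 3).
5. With momentum and at most $4k$ columns per step, $O\big(\frac pk\sqrt{\Phi/(p\sigma^2)}\,\log\frac2\varepsilon\big)$ steps reduce the expected error by a factor $\varepsilon$. Here $p\ge2k$, and $\Phi$ is the total scatter.

To our knowledge, these are the first bounds for selection from prescribed clusters that give the full block speedup with no assumption on $\beta$. All comparisons concern progress per block step. We do not claim a better operation count than general linear solvers.

Section 2 fixes notation, Section 3 presents the methods, and Section 4 analyzes them. Section 5 contains the examples, and Section 6 concludes.

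## 2. Preliminary knowledge

We write $A_{(j)}$ for a column of $A$ and assume that no column is zero. For an index set $T$, the matrices $A_T$ and $I_T$ consist of the corresponding columns of $A$ and $I_p$, and $P_T=A_TA_T^\dagger$. The $j$th row of $Z\in\mathbb R^{p\times q}$ is $Z^{(j)}$, and $Z_i$ is the block of rows indexed by $S_i$. We put $G=A^TA$, $m_i=|S_i|$ and $\langle Y,Z\rangle=\operatorname{tr}(Y^TZ)$. The symbol $J$ denotes a square matrix of ones, and $e_s$ is the $s$th elementary symmetric polynomial.

A *step on $T$* is the update
$$X^{(t+1)}=X^{(t)}+I_TA_T^\dagger(B-AX^{(t)}). \tag{2.1}$$
Put $R=A(X^*-X^{(t)})$. Since $B-AX^*$ is orthogonal to the range of $A$,
$$\mathcal E_{t+1}=\|(I-P_T)R\|_F^2. \tag{2.2}$$
A *transversal* is a set with one index in each cluster.

**Algorithm 1: The MCCD(k) method [1]**

- Step 1: Cluster the columns by k-means with the cosine distance.
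- Step 2: For $t=0,1,\dots$, take from each $S_i$ an index maximizing $\|A_{(j)}^T(B-AX^{(t)})\|_2$, and perform a step on this transversal.

For this method,
$$\|P_TR\|_F^2\ge\frac{\|A_T^TR\|_F^2}{\beta}\ge\frac{\|A^TR\|_F^2}{m\beta}\ge\frac{\sigma^2\|R\|_F^2}{m\beta},$$
which proves (1.4).

Let $H_i=A_{S_i}A_{S_i}^T$ have positive eigenvalues $\lambda_{i,1}\ge\dots\ge\lambda_{i,d_i}$. The *scatter* of $S_i$ is
$$\Phi_i=\sum_{l>1}\lambda_{i,l}=\min_{\mathbf c\ne0}\sum_{j\in S_i}\|A_{(j)}\|_2^2\sin^2\angle(A_{(j)},\mathbf c).$$
Because $\sin^2\le2(1-\cos)$, the sum $\sum_i\Phi_i$ is at most $2\delta$ times the cosine k-means objective.

For a *quota* $s_i\in\{1,\dots,d_i\}$, define
$$\tau_i=\max_l\frac{e_{s_i}(\lambda_{i,-l})}{e_{s_i-1}(\lambda_{i,-l})},$$
where $\lambda_{i,-l}$ is the list of eigenvalues with the $l$th one removed. Thus $\tau_i=0$ if $s_i=d_i$, and $\tau_i=\|A_{S_i}\|_F^2-\lambda_{i,d_i}$ if $s_i=1$.

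Finally, for positive weights $w=(w_1,\dots,w_k)$, let $W=\sum_iw_iH_i$, and let $\omega(w)$ be the smallest positive eigenvalue of $W$. The matrices $W$ and $A$ have the same range, and
$$\omega(w)\ge\sigma^2\min_iw_i. \tag{2.3}$$

## 3. The exchange and sampling methods for the problem (1.2)

The methods below accept any partition, in particular the one from Step 1 of Algorithm 1. The first is deterministic. It lets the choice in each cluster react to the choices in the others.

**Algorithm 2: The exchange method**

- Step 1: Input $A$, $B$, $X^{(0)}$ and the clusters. For $t=0,1,\dots$, carry out Steps 2–4.
- Step 2: Set $Y_0=O\in\mathbb R^{p\times q}$ and
$$\psi(Y)=\|B-AX^{(t)}-AY\|_F^2+2\sum_{j=1}^p\|A_{(j)}\|_2^2\|Y^{(j)}\|_2^2.$$
- Step 3: For $\nu=0,\dots,k-1$, let $Y_{\nu+1}$ minimize $\psi$ among all matrices that differ from $Y_\nu$ only in the rows of one cluster and have at most one nonzero row in that cluster.
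- Step 4: Among $Y_0,\dots,Y_k$, choose a matrix minimizing $\|B-AX^{(t)}-AY_\nu\|_F$. Perform a step on a transversal containing the indices of its nonzero rows.

**Algorithm 3: The sampling method**

- Step 1: Input $A$, $B$, $X^{(0)}$, the clusters and the quotas $s_i$.
- Step 2: For $t=0,1,\dots$, independently draw $T_i\subseteq S_i$ with $|T_i|=s_i$ and probability proportional to $\det(A_{T_i}^TA_{T_i})$. Perform a step on $T=\bigcup_iT_i$.

Some comments on these methods follow.

- Step 3 of Algorithm 2 is explicit. Let $\mathbf y$, at index $j'$, be the current nonzero row in the cluster of $j$, with $\mathbf y=0$ if there is none. The best replacement in row $j$ is $\mathbf h_j/(3\|A_{(j)}\|_2^2)$, where
$$\mathbf h_j=A_{(j)}^T(B-AX^{(t)}-AY_\nu)+A_{(j)}^TA_{(j')}\mathbf y.$$
- Each exchange changes $A^TAY_\nu$ by at most two rank-one terms. For $k\le n$, one iteration therefore costs $O(np(q+k))$, which is the order of an MCCD(k) iteration when $k=O(q)$. If $G$ is stored, both methods cost $O(pkq+k^3)$ per iteration.
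- Algorithm 3 needs only the Gram matrices of the clusters, and only the column norms if all $s_i=1$. A step on $b$ columns costs $O(nb(b+q))$ and involves no product with the whole of $A$.
- Exchange algorithms for sparse regression under matroid constraints are studied in [11], and exchanges with a quadratic penalty in [12]. Those guarantees compare with sparse vectors through restricted condition numbers. Here the comparison is with a dense correction. Sampling by clusters was used to reduce the variance of stochastic gradients in [13].

For the accelerated method, let $A$ have full column rank. Choose integers $s_i\ge2$, weights $w_i>0$ and a number $L\ge1$ such that
$$w_i\Phi_i\le s_i-1,\qquad m_i\le L(s_i-1)\qquad(1\le i\le k). \tag{3.1}$$
Let $D$ be the diagonal matrix with entries $1/w_i$ on $S_i$. Put
$$\widehat A=\begin{pmatrix}A\\(D/L)^{1/2}\end{pmatrix},\qquad \widehat G=\widehat A^T\widehat A=G+D/L.$$

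**Algorithm 4: The sampling method with momentum**

- Step 1: Input a number $0<\omega\le\omega(w)$. Set $\mu=\omega/(\omega+3)$, $\alpha=\sqrt{\mu/(1+2L)}$ and $V^{(0)}=X^{(0)}$.
- Step 2: For $t=0,1,\dots$, draw $T$ as in Algorithm 3 for the matrix $\widehat A$ with quotas $\min\{s_i,m_i\}$. With $C_T=I_T(\widehat A_T^T\widehat A_T)^{-1}I_T^T$, compute
$$Y=\frac{X^{(t)}+\alpha V^{(t)}}{1+\alpha},\qquad \Delta=C_TA^T(AY-B),$$
$$X^{(t+1)}=Y-\Delta,\qquad V^{(t+1)}=(1-\alpha)V^{(t)}+\alpha Y-\frac\alpha\mu\Delta.$$

This is the accelerated block Gauss–Seidel scheme of [14]. The idea of controlling its variance by regularization comes from [10].

## 4. Convergence analysis

We need three lemmas. The first is the usual ridge regression identity.

**Lemma 4.1.** *For positive weights $w$ and any $R\in\mathbb R^{n\times q}$,*
$$\min_Z\Big\{\|R-AZ\|_F^2+\sum_i\frac{\|Z_i\|_F^2}{w_i}\Big\}=\langle R,(I+W)^{-1}R\rangle.$$
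*If the columns of $R$ lie in the range of $A$, this is at most $\|R\|_F^2/(1+\omega(w))$.*

*Proof.* With $D$ as above, the minimum is $\langle R,(I-A(G+D)^{-1}A^T)R\rangle$. The Woodbury identity and $AD^{-1}A^T=W$ give the formula. The bound follows because $W\succeq\omega(w)I$ on the range of $A$. □

The eigenvalue formula in the next proof is known [8, 9], as is the counting bound (4.1) [15].

**Lemma 4.2.** *Let $T_i$ be drawn as in Algorithm 3. For every $Z_i$ there is a random matrix $F_i$, depending only on $T_i$ and with columns in the range of $A_{T_i}$, such that*
$$\mathbb EF_i=A_{S_i}Z_i,\qquad \mathbb E\|F_i-A_{S_i}Z_i\|_F^2\le\tau_i\|Z_i\|_F^2.$$
*Moreover,*
$$\tau_i\le\frac1{s_i-r}\sum_{l>r}\lambda_{i,l}\qquad(0\le r<s_i). \tag{4.1}$$

*Proof.* We omit the index $i$. For $\mathbf v\in\mathbb R^n$, compute the coefficient of $x^sy$ in $\det(I+xH+y\mathbf v\mathbf v^T)$ in two ways. The Cauchy–Binet formula gives
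$$\sum_{|T|=s}\det(A_T^TA_T)\,\mathbf v^T(I-P_T)\mathbf v.$$
The matrix determinant lemma gives the coefficient of $x^s$ in $\prod_l(1+x\lambda_l)\,\mathbf v^T(I+xH)^{-1}\mathbf v$. Also $\sum_{|T|=s}\det(A_T^TA_T)=e_s(\lambda)$. Hence $K=\mathbb EP_T$ has the same range and eigenvectors as $H$, with positive eigenvalues
$$1-\frac{e_s(\lambda_{-l})}{e_s(\lambda)}=\frac{\lambda_le_{s-1}(\lambda_{-l})}{e_s(\lambda)}.$$

Take $F=P_TK^\dagger A_SZ$. Then $\mathbb EF=A_SZ$ and
$$\mathbb E\|F-A_SZ\|_F^2=\langle Z,A_S^T(K^\dagger-I)A_SZ\rangle.$$
The nonzero eigenvalues of $A_S^T(K^\dagger-I)A_S$ are among the numbers $e_s(\lambda_{-l})/e_{s-1}(\lambda_{-l})$, which are at most $\tau$.

For (4.1), note that every set of $s$ indices has at least $s-r$ members greater than $r$. Therefore $(s-r)e_s(\lambda_{-l})\le e_{s-1}(\lambda_{-l})\sum_{l'>r}\lambda_{l'}$. □

The third lemma is the least-squares form of the elimination used in [7]. For an index set $S_0$, the *reduced problem* has the matrices $\widetilde A=(I-P_{S_0})A$ and $\widetilde B=(I-P_{S_0})B$. Zero columns and empty clusters are deleted. If no column remains, a step on $S_0$ solves (1.2).

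**Lemma 4.3.** *The error in the reduced problem equals the error in (1.2) after optimizing the rows indexed by $S_0$. A reduced step on $T$ corresponds to a step on $S_0\cup T$. Passing to the reduced problem does not decrease $\sigma$ or $\omega(w)$.*

*Proof.* Minimizing over the rows in $S_0$ multiplies the residual by $I-P_{S_0}$, which gives the first two statements. If $\mathbf v$ is in the range of $\widetilde A$, then it is in the range of $A$ and $\widetilde A^T\mathbf v=A^T\mathbf v$. The Rayleigh quotients defining $\sigma^2$ and $\omega(w)$ are therefore minimized over a smaller subspace. □

We now prove the main result. Both parts replace a dense correction by a random sparse one, as in Maurey's empirical method [16]. Part (a) then sums the effects of changing one cluster at a time, as in smoothness arguments for games [17].

**Theorem 4.1.** *Let $A$ have arbitrary rank, let the partition be arbitrary, and let $\omega=\omega(w)$ for positive weights $w$.*

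*(a) If $w_i\|A_{S_i}\|_F^2\le1$ for all $i$, then every iteration of Algorithm 2 satisfies*
$$\mathcal E_{t+1}\le\Big(1-\frac{\omega}{8+2\omega}\Big)\mathcal E_t. \tag{4.2}$$

*(b) If $w_i\tau_i\le1$ for all $i$, then Algorithm 3 satisfies $\mathbb E(I-P_T)\preceq(I+W)^{-1}$ and*
$$\mathbb E[\mathcal E_{t+1}\mid X^{(t)}]\le\frac{\mathcal E_t}{1+\omega}. \tag{4.3}$$

*Proof.* (a) Replacing $B-AX^{(t)}$ by $R=A(X^*-X^{(t)})$ changes $\psi$, and the squared norms in Step 4, by a constant. We make this replacement. By Lemma 4.1 with weights $w/4$, there is a matrix $Z$ with
$$\Gamma:=\|R-AZ\|_F^2+4\sum_i\|A_{S_i}\|_F^2\|Z_i\|_F^2\le\frac4{4+\omega}\|R\|_F^2. \tag{4.4}$$

Fix $\nu<k$. Let $U_i=A_{S_i}(Y_\nu)_i$ and $U=\sum_iU_i=AY_\nu$. Since $Y_\nu$ has at most one nonzero row per cluster,
$$\psi(Y_\nu)=\|R-U\|_F^2+2\sum_i\|U_i\|_F^2.$$

Consider the following random exchange in cluster $i$. Choose $j\in S_i$ with probability $\pi_j=\|A_{(j)}\|_2^2/\|A_{S_i}\|_F^2$. Put $Z^{(j)}/\pi_j$ in row $j$ and zeros in the other rows of the cluster. This replaces $U_i$ by $F_i=A_{(j)}Z^{(j)}/\pi_j$, where
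$$\mathbb EF_i=A_{S_i}Z_i,\qquad \mathbb E\|F_i\|_F^2=\|A_{S_i}\|_F^2\|Z_i\|_F^2.$$
Using $\|F_i-U_i\|_F^2\le2\|F_i\|_F^2+2\|U_i\|_F^2$, we bound the change in $\psi$ by
$$-2\langle R-U,F_i-U_i\rangle+\|F_i-U_i\|_F^2+2\|F_i\|_F^2-2\|U_i\|_F^2\le-2\langle R-U,F_i-U_i\rangle+4\|F_i\|_F^2.$$

Step 3 does at least as well as every such exchange. Taking expectations and summing over $i$ gives
$$k\big(\psi(Y_{\nu+1})-\psi(Y_\nu)\big)\le-2\langle R-U,AZ-U\rangle+4\sum_i\|A_{S_i}\|_F^2\|Z_i\|_F^2\le\Gamma-\|R-U\|_F^2.$$
The second inequality follows from
$$\|R-AZ\|_F^2=\|R-U\|_F^2-2\langle R-U,AZ-U\rangle+\|AZ-U\|_F^2.$$

Let $\eta=\min_{0\le\nu\le k}\|R-AY_\nu\|_F^2$. Summing over $\nu=0,\dots,k-1$ and dividing by $k$ yields $\psi(Y_k)-\psi(Y_0)\le\Gamma-\eta$. Since $\psi(Y_k)\ge\eta$ and $\psi(Y_0)=\|R\|_F^2$, we obtain
$$2\eta\le\|R\|_F^2+\Gamma.$$
By (2.2), the step in Step 4 gives $\mathcal E_{t+1}\le\eta$. Now (4.2) follows from (4.4).

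(b) Fix any $R$ and $Z$, and take the independent matrices $F_i$ of Lemma 4.2. The columns of $\sum_iF_i$ lie in the range of $A_T$. Hence
$$\mathbb E\|(I-P_T)R\|_F^2\le\mathbb E\Big\|R-\sum_iF_i\Big\|_F^2\le\|R-AZ\|_F^2+\sum_i\frac{\|Z_i\|_F^2}{w_i}.$$
Minimize over $Z$ and apply Lemma 4.1. As $R$ is arbitrary, the matrix inequality follows. The choice $R=A(X^*-X^{(t)})$ gives (4.3). □

**Remark 1.** There are finitely many sets $T$, and $\|X^{(t+1)}-X^{(t)}\|_F\le\|A_T^\dagger\|_2\sqrt{\mathcal E_t}$. The increments are therefore summable, almost surely in case (b). Thus the iterates converge to a least-squares solution even when $A$ is rank deficient. The limit need not have least norm.

With one column per cluster, we obtain the replacement for (1.3).

**Corollary 4.1.** *Let $A$ have full column rank. Algorithm 2 satisfies*
$$\mathcal E_{t+1}\le\Big(1-\frac{\sigma^2}{10\delta m}\Big)\mathcal E_t.$$
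*With all $s_i=1$ and $\tau=\max_i\tau_i$, Algorithm 3 satisfies*
$$\mathbb E[\mathcal E_{t+1}\mid X^{(t)}]\le\frac{\tau}{\tau+\sigma^2}\,\mathcal E_t\le\Big(1-\frac{\sigma^2}{\max_i\|A_{S_i}\|_F^2}\Big)\mathcal E_t.$$

*Proof.* For the first bound, use $w_i=1/(\delta m)$, (2.3) and $\sigma^2\le\delta$. For the second, use $w_i=1/\tau$; if $\tau=0$, one step solves the problem. The last inequality holds because $\lambda_{i,d_i}\ge\sigma^2$. □

**Remark 2.** Splitting large clusters gives at most $2k$ clusters with $m\le\lceil p/k\rceil$. If the clusters have equal Frobenius norms, the last factor is $1-k\sigma^2/\|A\|_F^2$. By Bernoulli's inequality, this is at most the factor $(1-\sigma^2/\|A\|_F^2)^k$ of [7].

A second column per cluster makes the rate depend on the quality of the clustering. Call $j\in S_i$ an *anchor* if it minimizes $\|(I-P_{\{j\}})A_{S_i}\|_F$.

**Corollary 4.2.** *Let $A$ have arbitrary rank. Let $\omega=\omega(w)$, where $w_i\Phi_i\le1$ for all $i$.*

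*(a) Algorithm 3 with $s_i=\min\{2,d_i\}$ has expected factor at most $1/(1+\omega)$.*

*(b) After one anchor per cluster is eliminated, Algorithm 2 has deterministic factor at most $1-\omega/(16+2\omega)$. Each step involves at most two original columns per cluster.*

*(c) Let $\Phi>0$ with $\Phi\ge\sum_i\Phi_i$. Algorithm 3 with $s_i=\min\{d_i,1+\lceil k\Phi_i/\Phi\rceil\}$ uses at most $3k$ columns and has expected factor at most $\Phi/(\Phi+k\sigma^2)$.*

*Proof.* By (4.1) with $r=1$, we have $\tau_i\le\Phi_i$ in (a) and $\tau_i\le\Phi/k$ in (c). Apply Theorem 4.1(b), with $w_i=k/\Phi$ in (c).

For (b), we use the one-column case of [18]. Averaging over $j\in S_i$ with the probabilities $\pi_j$ gives
$$\sum_j\pi_j\|(I-P_{\{j\}})A_{S_i}\|_F^2=\operatorname{tr}H_i-\frac{\operatorname{tr}H_i^2}{\operatorname{tr}H_i}=\frac{2e_2(\lambda_i)}{e_1(\lambda_i)}\le2\Phi_i.$$
Hence $\|\widetilde A_{S_i}\|_F^2\le2\Phi_i$. Apply Lemma 4.3 and Theorem 4.1(a) with weights $w/2$. □

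The matrix inequality in Theorem 4.1(b) also yields acceleration.

**Theorem 4.2.** *Let $A$ have full column rank, and suppose that (3.1) holds. Then Algorithm 4 satisfies $\mathbb E\mathcal E_t\le2(1-\alpha)^t\mathcal E_0$.*

*Proof.* The $i$th cluster of $\widehat A$ has eigenvalues $\lambda_{i,l}+1/(Lw_i)$. By (4.1) and (3.1), its parameter $\tau_i$ is at most $2/w_i$. Theorem 4.1(b) with weights $w/2$ and the Woodbury identity give
$$\widehat A\,(\mathbb EC_T)\widehat A^T\succeq\widehat A(\widehat G+2D)^{-1}\widehat A^T.$$
Since $\widehat A$ has full column rank, $Q=(\mathbb EC_T)^{-1}$ exists and $Q\preceq\widehat G+2D$. The matrices $D^{-1/2}GD^{-1/2}$ and $W$ have the same positive eigenvalues, so $G\succeq\omega D$. Also $D\preceq L\widehat G$ and $\widehat G\preceq G+D$. Therefore
$$\mu Q\preceq G,\qquad Q\preceq(1+2L)\widehat G. \tag{4.5}$$

The rest is the standard potential argument [14]. Write $\|Z\|_Q^2=\langle Z,QZ\rangle$ and $f(X)=\frac12\|A(X-X^*)\|_F^2$, and set
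$$\mathcal L_t=f(X^{(t)})+\frac\mu2\|V^{(t)}-X^*\|_Q^2.$$
Condition on the past. Let $F=A^T(AY-B)$ and $U=(1-\alpha)V^{(t)}+\alpha Y$, so that $\mathbb E\Delta=Q^{-1}F$. From $C_T\widehat GC_T=C_T$, $G\preceq\widehat G$ and (4.5),
$$\mathbb Ef(X^{(t+1)})\le f(Y)-\tfrac12\langle F,Q^{-1}F\rangle,\qquad \mathbb E\|\Delta\|_Q^2\le(1+2L)\langle F,Q^{-1}F\rangle.$$
Since $\alpha^2(1+2L)=\mu$, expanding $\|V^{(t+1)}-X^*\|_Q^2$ gives
$$\mathbb E\mathcal L_{t+1}\le f(Y)+\frac\mu2\|U-X^*\|_Q^2-\alpha\langle F,U-X^*\rangle.$$

We have $\alpha(U-X^*)=(1-\alpha)(Y-X^{(t)})+\alpha(Y-X^*)$. Moreover,
$$\langle F,Y-X^{(t)}\rangle\ge f(Y)-f(X^{(t)}),\qquad \langle F,Y-X^*\rangle=2f(Y)\ge f(Y)+\frac\mu2\|Y-X^*\|_Q^2.$$
Together with
$$\|U-X^*\|_Q^2\le(1-\alpha)\|V^{(t)}-X^*\|_Q^2+\alpha\|Y-X^*\|_Q^2,$$
these show that $\mathbb E\mathcal L_{t+1}\le(1-\alpha)\mathcal L_t$. Finally, $\mathcal E_t\le2\mathcal L_t$, and $\mathcal L_0\le\mathcal E_0$ by (4.5). □

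**Corollary 4.3.** *Let $A$ have full column rank, and let $\Phi>0$ with $\Phi\ge\sum_i\Phi_i$. Choose*
$$s_i=1+\big\lceil k\max\{\Phi_i/\Phi,\,m_i/p\}\big\rceil,\qquad w_i=\frac k\Phi,\qquad L=\frac pk,\qquad \omega=\frac{k\sigma^2}\Phi.$$
*Then Algorithm 4 uses at most $4k$ columns per step. For $0<\varepsilon<1$, it achieves $\mathbb E\mathcal E_t\le\varepsilon\mathcal E_0$ once*
$$t\ge\sqrt{\Big(1+\frac{2p}k\Big)\Big(1+\frac{3\Phi}{k\sigma^2}\Big)}\ \ln\frac2\varepsilon.$$
*If $p\ge2k$, the square root is at most $\sqrt{12}\,\frac pk\sqrt{\Phi/(p\sigma^2)}$.*

*Proof.* The choices satisfy (3.1) and $\sum_is_i\le4k$, and the square root equals $1/\alpha$. If $p\ge2k$, then $\Phi\ge\sum_i(m_i-1)\sigma^2\ge k\sigma^2$. □

**Remark 3.** By Lemma 4.3, Corollaries 4.2(c) and 4.3 apply after eliminating any set $S_0$, with $\Phi=\|\widetilde A\|_F^2$. For $1\le r<\operatorname{rank}A$, some set of at most $2r$ columns has $\|\widetilde A\|_F^2\le2\sum_{l>r}\sigma_l^2(A)$ [15]. Given such a set, we recover the order of the spectral tail rates in [7–9]. We also recover the accelerated rate of [10] without its logarithmic factors or Hadamard transform. Unequal weights can give much more, as Example 3 shows.

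## 5. Examples

In place of numerical experiments, we give examples that can be solved exactly. Throughout, $q=1$, $k,m\ge2$, $p=km$, $A=G^{1/2}$, $B=AX^*$ and $X^{(0)}=O$.

For $0<\xi<1$, let $\rho=\rho(\xi)\in(0,1)$ be the solution of
$$\frac{1-\xi}m\sum_{l=0}^{m-1}\rho^{-l}=1. \tag{5.1}$$
The arithmetic–geometric mean inequality gives $\rho^{-(m-1)/2}\le1/(1-\xi)$. Hence
$$\rho^2\ge(1-\xi)^{4/(m-1)}\ge1-\frac{4\xi}{(m-1)(1-\xi)}. \tag{5.2}$$

**Example 1.** *The bound (1.4) is sharp up to a constant, and (1.3) fails in every step.*

Fix $h\in[2,k]$. Index the columns by $(l,i)$ with $1\le l\le m$ and $1\le i\le k$, and let $S_i=\{(l,i):1\le l\le m\}$. Define
$$G=M\otimes\frac{J_k}k+N\otimes\Big(I_k-\frac{J_k}k\Big),\qquad M=hI_m-\frac{h-1}mJ_m,\qquad N=I_m+J_m.$$
Then $\sigma^2=1$, and so $\gamma\ge1$.

Put $c=1+(h-1)/m$, so that $M-N=(h-1)I_m-cJ_m$. All squared column norms equal $\delta=2+(h-1-c)/k<3$. Distinct columns in one cluster have inner product $1-c/k$. Columns in different clusters have inner product at most $(h-1-c)/k$, which is smaller. The centroids have equal norms by symmetry. Hence k-means, started from any transversal, returns this partition.

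The Gram matrix of a transversal is at most $2I_k$ plus $(h-1)/k$ times a symmetric zero-one matrix. Thus $\beta\le h+1$. For the transversal $\{(l,i):1\le i\le k\}$, the Gram matrix has the eigenvector $\mathbf 1_k$ with eigenvalue $M_{ll}\ge h/2$. Thus $\beta\ge h/2$.

Take $\xi=1/h$ and $X^*=\mathbf x\otimes\mathbf 1_k$, where $x_l=\frac{1-\xi}m\rho^{1-l}$. By (5.1), $\sum_lx_l=1$. Then $A^TB=(M\mathbf x)\otimes\mathbf 1_k$, with
$$(M\mathbf x)_l=h\,\frac{1-\xi}m\,(\rho^{1-l}-1).$$
MCCD(k) therefore selects $l=m$ in every cluster, with no ties. Its step changes only $x_m$, and it makes $(M\mathbf x)_m$ zero.

The new value of $x_m$ is $\frac{1-\xi}m\rho$, because with this value the new vector is $\rho$ times a cyclic shift of $\mathbf x$ and has sum $\rho$. Since $M$ is invariant under permutations, the same argument applies in every later step. By (5.2), for all $t$,
$$\frac{\mathcal E_{t+1}}{\mathcal E_t}=\rho^2\ge1-\frac4{(m-1)(h-1)}\ge1-\frac{24\sigma^2}{m\beta}.$$

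Now let $h=k\ge25$. The ratio is at least $1-1/(3m)$, whereas (1.3) claims a ratio strictly below this value. MCCD(k) needs order $mk\log(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$. By Corollary 4.1, Algorithms 2 and 3 need $O(m\log(1/\varepsilon))$.

**Example 2.** *No selection rule improves Theorem 4.1(b).*

Let $G=I_p-\theta J_p$ with $\theta=(1-\xi)/p$, and take any $k$ clusters of size $m$. Then $\sigma^2=\xi$. Each cluster has the eigenvalue $1$ with multiplicity $m-1$, and the eigenvalue $1-\theta m$.

Let all quotas equal $s<m$. For $m-1$ numbers in $[0,1]$ we have $se_s\le(m-s)e_{s-1}$, so $\tau_i\le(m-s)/s$. Theorem 4.1(b) therefore applies with $\omega=\xi s/(m-s)$.

For $X^*=\mathbf 1_p$, we have $\mathcal E_0=\xi p$ and $A^TB=\xi\mathbf 1_p$. A step on any $sk$ columns lowers the error by $\xi^2sk/(1-\theta sk)$. Hence
$$\frac{\mathcal E_1}{\mathcal E_0}=\frac{m-s}{m-s+\xi s}=\frac1{1+\omega}.$$
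Thus (4.3) is an equality for every choice of $sk$ columns. For $s=1$, this ratio is $\tau/(\tau+\sigma^2)$, and it tends to $1$ as $\xi\to0$. In contrast, $\gamma k/(\delta p)\ge1/(2m)$. No rule can therefore satisfy (1.3).

The same matrix limits entire runs. Let $\xi\le1/2$, and let $X^*$ have $k$ entries equal to $\theta\rho^{1-l}$ for each $l=1,\dots,m$. We claim that every sequence of steps on at most $k$ columns satisfies
$$\mathcal E_t\ge\tfrac13\rho^{2t}\mathcal E_0\ge\tfrac13(1-\xi)^{4t/(m-1)}\mathcal E_0. \tag{5.3}$$

Write $\mathbf z^{(t)}=X^*-X^{(t)}$ and $\Sigma_t=\sum_jz_j^{(t)}$, so that $\Sigma_0=1$. Let $T_t$ be the set used to produce $X^{(t)}$. Then $z_j^{(t)}=\theta\Sigma_t$ for $j\in T_t$, and the other entries are unchanged.

Give each index the initial label $1-l$, and relabel it $t$ when it belongs to $T_t$. No label is shared by more than $k$ indices. We show by induction that $\Sigma_t\ge\rho^t$ and that an entry with label $u$ is at least $\theta\rho^u$.

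Indices outside $T_t$ have labels at most $t-1$. By (5.1), any $p-k$ of their entries sum to at least
$$k\theta\sum_{u=1}^{m-1}\rho^{t-u}=(1-k\theta)\rho^t.$$
Each of the remaining $k-|T_t|$ entries is at least $\theta\rho^t$. Therefore
$$(1-|T_t|\theta)\Sigma_t=\sum_{j\notin T_t}z_j^{(t)}\ge(1-|T_t|\theta)\rho^t,$$
which completes the induction.

Finally,
$$\mathcal E_t=\frac{\xi\Sigma_t^2}p+\Big\|\mathbf z^{(t)}-\frac{\Sigma_t}p\mathbf 1_p\Big\|_2^2\ge\frac{\xi\rho^{2t}}p.$$
By (5.2), $1-\xi\le pz_j^{(0)}\le1/(1-\xi)$, which gives $\mathcal E_0\le3\xi/p$. This proves (5.3). Since $1/2\le\delta<1$ here, both iteration counts in Corollary 4.1 are optimal up to an absolute constant among methods that use steps (2.1) on $k$ columns.

**Example 3.** *Two columns per cluster can outperform volume sampling by an arbitrarily large factor.*

Let $m\ge3$, and let $G$ be block diagonal with blocks $\xi_iI_m+(1-\xi_i)J_m$. Take $\xi_1=\xi<1/2$ and $\xi_i=1/2$ for $i>1$. The columns have unit norm, $\sigma^2=\gamma=\xi$, and $\Phi_i=(m-1)\xi_i$.

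The weights $w_i=1/\Phi_i$ give $\omega=1/(m-1)$. By Corollary 4.2, sampling has expected factor at most $1-1/m$. The anchored exchange method has factor at most $1-1/(16m)$. Both bounds are independent of $\xi$.

Now let $R$ be a unit eigenvector of $AA^T$ for the eigenvalue $\xi$. A step on any transversal lowers the error by at most $\|A^TR\|_2^2=\xi$.

Volume sampling of $b$ columns from all of $A$ lowers it in expectation by $\xi e_{b-1}(\lambda_{-p})/e_b(\lambda)$, as in the proof of Lemma 4.2. Here $\lambda$ is the spectrum of $G$ in decreasing order. Since $p-m+1$ eigenvalues are at least $1/2$ and all are at most $m$, this decrease is $O(\xi)$ as $\xi\to0$ for every $b\le p-m+1$. That range includes $b=2k$. The factor claimed in (1.3) also tends to $1$.

## 6. Conclusions

The maximal residual rule of MCCD(k) can lose the whole benefit of its block size, and its worst-case rate is (1.4) up to a constant. The exchange rule restores that benefit deterministically for every partition. Sampling within the clusters attains the exact worst-case one-step factor. With a second column per cluster, the k-means objective itself controls convergence, and for full column rank momentum gives a square-root dependence on it.

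We have not optimized the constant in (4.2). Algorithm 4 requires a lower bound on $\omega(w)$, and the practical performance of the new methods remains to be tested.

## References

1. L. Dai, M. Liang, Q. Li, R. Zhao, Y. Shen, The k-means clustering-based CD method for solving large-scale matrix equation $AX=B$, *AIMS Math.*, **11** (2026), 8859–8878.
2. X. L. Jiang, K. Zhang, J. F. Yin, Randomized block Kaczmarz methods with k-means clustering for solving large linear systems, *J. Comput. Appl. Math.*, **403** (2022), 113828.
3. C. Scherrer, A. Tewari, M. Halappanavar, D. Haglin, Feature clustering for accelerating parallel coordinate descent, *NIPS*, 2012. arXiv:1212.4174.
4. Y. Li, K. Mo, H. Ye, Accelerating random Kaczmarz algorithm based on clustering information, arXiv:1511.05362.
5. D.-Y. Xie, X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685.
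6. L. Rui, Y. Ai-Li, M. Yang, Maximal residual coordinate descent method with K-means clustering for solving large linear least-squares problems, *Numer. Algor.*, **101** (2026), 1157–1173 (as cited in [1]).
7. J. Lok, E. Rebrova, Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations, arXiv:2506.09394.
8. A. Rodomanov, D. Kropotov, A randomized coordinate descent method with volume sampling, *SIAM J. Optim.*, **30** (2020), 1878–1904.
9. M. Mutný, M. Dereziński, A. Krause, Convergence analysis of block coordinate algorithms with determinantal sampling, *AISTATS*, 2020.
10. M. Dereziński, D. Needell, E. Rebrova, J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673.
11. K. Fujii, Approximation guarantees of local search algorithms via localizability of set functions, arXiv:2006.01400.
12. K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.*, **22** (2021).
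13. P. Zhao, T. Zhang, Accelerating minibatch stochastic gradient descent using stratified sampling, arXiv:1405.3080.
14. S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht, Breaking locality accelerates block Gauss–Seidel, arXiv:1701.03863.
15. V. Guruswami, A. K. Sinop, Optimal column-based low-rank matrix reconstruction, *SODA*, 2012.
16. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
17. T. Roughgarden, Intrinsic robustness of the price of anarchy, *J. ACM*, **62** (2015), Article 32.
18. A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, *Theory Comput.*, **2** (2006), 225–247.
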